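\documentclass{amsart}
\usepackage{geometry,amsthm,amssymb,booktabs}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RID}{\mathrm{RID}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title[The smallest patch bundle]{The Smallest Patch Bundle: Repetitive Images Fill a Smooth Principal $SO(2)$ Bundle Only From Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vector nonlocal Euclidean median of Lin, Minasian, Qi and Wu models the patches of an image by a principal $SO(2)$ bundle, so that the rotationally invariant distance (RID) removes one dimension. We determine how small this bundle can be. Consider a smooth, noiseless, repetitive image on the plane, and suppose that the closure of its patches is a closed smooth $d$-manifold on which rotations act freely. We prove that such an image exists if and only if $d\geq5$. For these images, search windows that contain an $\epsilon$-neighbor of every patch under the RID need a radius of order at least $1/\epsilon$. Along a sequence of scales, a five-dimensional example attains this bound up to a logarithm, while its $L^2$ search radius exceeds any function prescribed in advance. The lower bound on $d$ comes from a rigidity theorem for flat leaves in three-manifolds, and the examples from an Anosov--Katok construction.
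\end{abstract}

\section{Introduction}

Nonlocal filters denoise a pixel by collecting patches that resemble the one around it. The nonlocal mean \cite{BCM} averages their central values, and the nonlocal Euclidean median (NLEM) \cite{CS} uses a median of the patches. A common explanation of their success is that the patches lie near a manifold of low dimension \cite{Peyre,SSN}, where neighbors are plentiful.

Rotating a patch does not move its center, so rotated copies are equally useful \cite{ZDW}. Lin, Minasian, Qi and Wu \cite{LMQW} turned this observation into a geometric model. They assume that the patch space is a principal $SO(2)$ bundle, and their vector nonlocal Euclidean median (VNLEM) finds neighbors in the base, using the rotationally invariant distance (RID). The expected benefit is the loss of one dimension.

This benefit requires the patches of a \emph{single} image to fill the fibers. That is a strong constraint, since patches at nearby positions overlap and cannot be chosen independently. No image with this property is exhibited in \cite{LMQW}, and the familiar examples do not provide one. The Klein bottle of \cite{CIDZ} describes selected high-contrast patches from many images. The pinwheel tiling \cite{Radin} has tiles in a dense set of orientations, but its tiling space is not a manifold.

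In this paper we find the dimensions in which the model can hold exactly. We work with smooth, noiseless images on the whole plane, whose patches have a closed smooth manifold as their closure. We call the image repetitive if every sufficiently large window contains an approximate copy of every patch, up to rotation. Theorem~\ref{thm:main} shows that the patches of a repetitive image can fill a $d$-dimensional principal bundle exactly when $d\geq5$. The base manifold thus has dimension at least four, and four is attained. Theorem~\ref{thm:window} gives the consequence for search windows. A window containing an $\epsilon$-neighbor of every patch under the RID needs a radius of order at least $1/\epsilon$. This is sharp up to a logarithm along a sequence of scales, at which the $L^2$ distance can be arbitrarily worse.

The closest earlier mathematics concerns foliations by Riemann surfaces. Ghys \cite{Ghys} asked whether the uniformizing flat metrics on the leaves of a linear foliation of $\TT^3$ can be chosen to vary smoothly. Glutsyuk \cite{Glutsyuk} proved this for linear foliations of all tori. He also gave nonlinear examples where the metric is nondifferentiable in dimension three and unbounded in dimension four. In our problem the flat metric is smooth by hypothesis, and the question concerns its parallel directions. Moreover, the transverse coordinate that linearizes our foliation is only continuous, so the smooth linear theory does not apply. We combine Diophantine approximation with the rigidity estimate of Friesecke, James and M\"uller \cite{FJM}. Our examples use the conjugation method of Anosov and Katok \cite{AK}, in the Baire category form of Fathi and Herman \cite{FH}. The conjugacies are built from logarithmic spirals, which have small strain and large rotation, a phenomenon going back to John \cite{John}. A six-dimensional action of the required kind is classical \cite{Veech}. Our main contribution is the construction in dimension five and the impossibility in dimension four.

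Section~\ref{sec:model} states the model and translates it into group actions. Section~\ref{sec:construction} constructs the examples. Section~\ref{sec:analysis} proves the lower bound and treats search windows and neighbor frequencies. Section~\ref{sec:conclusion} discusses limitations, and Appendix~\ref{sec:appendix} justifies the passage between images and actions.

\begin{table}[htbp]
\caption{Notation}
\begin{tabular}{rl}
\toprule
$\DD$ & closed disc of a fixed radius $r>0$ about the origin\\
$p_x$, $\mathcal X$ & patch at $x$, closure of the set of patches\\
$O_\theta$, $T_v$ & rotation by $\theta$, translation by $v$\\
$\pi:E\to M$ & projection of the bundle to its base $M=E/SO(2)$\\
$R_{\RID}$, $R_{L^2}$ & search radii for the two distances\\
$\TT^k$ & the torus $\RR^k/\ZZ^k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Model}\label{sec:model}

Throughout, smooth means $C^\infty$, and a closed manifold is compact and has no boundary.

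\subsection{Bundle images}

An image is a smooth function $\iota:\RR^2\to\RR$. Its patches are $p_x(s)=\iota(x+s)$, $s\in\DD$, and its patch space $\mathcal X$ is the closure of $\{p_x:x\in\RR^2\}$ in $L^2(\DD)$. As in \cite{LMQW}, put
\[
(O.p)(s)=p(O^{-1}s),\qquad d_{\RID}(p,p')=\min_{O\in SO(2)}\|p-O.p'\|.
\]

\begin{defn}[Bundle image]
The image $\iota$ is a bundle image of dimension $d$ if the following hold.
\begin{enumerate}
\item There are a closed $d$-manifold $E$ and a smooth function $P:E\times\DD\to\RR$ such that $e\mapsto P(e):=P(e,\cdot)$ is an injective immersion into $L^2(\DD)$ with range $\mathcal X$.
\item The group $SO(2)$ preserves $\mathcal X$ and acts freely on it.
\end{enumerate}
\end{defn}

We identify $E$ with $\mathcal X$. It is connected, being the closure of a connected set. By compactness, the $L^2$ distance on $E$ is bi-Lipschitz equivalent to a Riemannian distance.

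This definition makes the bundle assumption of \cite{LMQW} precise in the form needed to remove a dimension. Mere containment in a bundle would not suffice, since $\mathcal X$ might be a section of it. We restrict to a disc where \cite{LMQW} uses a cutoff function. We also do not ask that $\iota\in L^2(\RR^2)$, which would put the zero patch in $\mathcal X$ and violate freeness.

\begin{defn}[Search radius]
Let $R_{\RID}(\epsilon)\in[0,\infty]$ be the infimum of all $R$ with the following property: for all $x,y\in\RR^2$ there is $v$ with $|v|\leq R$ and $d_{\RID}(p_{x+v},p_y)\leq\epsilon$. Define $R_{L^2}(\epsilon)$ in the same way with the $L^2$ distance. The image is repetitive if $R_{\RID}(\epsilon)<\infty$ for every $\epsilon>0$.
\end{defn}

\subsection{The action of rigid motions}

The group $SE(2)$ is generated by the translations $T_v$ and the rotations $O$, with $OT_v=T_{Ov}O$. Call a smooth action of $SE(2)$ on a closed connected manifold \emph{admissible} if $SO(2)$ acts freely and every orbit of the translations is dense.

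\begin{prop}\label{prop:dictionary}
\begin{enumerate}
\item[(a)] The patch space of a repetitive bundle image carries an admissible action, in which $O$ rotates patches and $T_vp_x=p_{x+v}$.
\item[(b)] Every admissible action is free.
\item[(c)] Given an admissible action on $E$ and $e_0\in E$, there is a repetitive bundle image with manifold $E$ such that $p_x=P(T_xe_0)$ and $P(Oe)=O.P(e)$. Its radius $R_{L^2}(\epsilon)$ is finite for all $\epsilon>0$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{sec:appendix}. In this situation $M=E/SO(2)$ is a closed $(d-1)$-manifold, and the RID is bi-Lipschitz equivalent to a Riemannian distance on it.

\section{Construction of Bundle Images}\label{sec:construction}

Fix $d\geq5$ and let $E=\TT^{d-1}\times(\RR/2\pi\ZZ)$, with $SO(2)$ translating the last coordinate $\theta$. An extension of this circle action to $SE(2)$ is given by commuting smooth vector fields $X_v$, linear in $v\in\RR^2$, with $O_*X_v=X_{Ov}$. These conditions are closed in the $C^\infty$ topology, so the extensions form a completely metrizable space. Conjugation by an $SO(2)$-equivariant diffeomorphism of $E$ is a homeomorphism of this space. All conjugacies below are of this kind.

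A real $(d-1)\times2$ matrix $A$ defines the \emph{linear action}
\[
T_v(m,\theta)=(m+AO_{-\theta}v,\ \theta).
\]
Let $\mathcal C$ be the closure of the set of conjugates of linear actions. It is a Baire space and is invariant under conjugation.

Write $m=(y,z,u)\in\TT^2\times\TT^2\times\TT^{d-5}$. For an invertible $2\times2$ matrix $B$, let $a_B$ be the linear action with $Av=(Bv,0,0)$. Rational matrices of rank two are dense, and an element of $GL_{d-1}(\ZZ)$ brings each of them to this form. Hence \emph{the conjugates of the actions $a_B$ are dense in $\mathcal C$}.

The translations of a linear action preserve $\theta$. The next lemma makes $\theta$ turn through a full circle by an arbitrarily small perturbation.

\begin{lem}\label{lem:twist}
Let $U\subset E$ be nonempty and open. Arbitrarily close to $a_B$ there are actions in $\mathcal C$ all of whose translation orbits meet $U$.
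\end{lem}

\begin{rmk}
A spiral of strain $\tau$ needs radii spanning a ratio $e^{2\pi/\tau}$ to make a full turn, so its strain is not small in $C^\infty$. We absorb this range of radii into a diffeomorphism of the $z$ torus, and then move along that torus very slowly. This uses two directions transverse to the $SE(2)$ orbits, which is why $d\geq5$ is needed.
\end{rmk}

\begin{proof}[Proof of Lemma~\ref{lem:twist}]
We may assume that $U$ is a product of open sets in the variables $y,z,u,\theta$. Choose an embedded disc $\Delta=\{z_0+Bx:|x|\leq b\}$ in its $z$ factor. Fix a smooth $\chi:[0,b]\to[0,1]$ that vanishes near both endpoints and equals $1$ on $[b/3,2b/3]$.

For $\tau>0$, choose an increasing diffeomorphism $\rho$ of $[0,b]$ that is the identity near both endpoints and maps $[e^{-2\pi/\tau}b/2,\,b/2]$ into $[b/3,2b/3]$. Set
\[
\vartheta(\ell)=-\tau\int_\ell^b\chi(\rho(\lambda))\,\frac{d\lambda}{\lambda}.
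\]
This function is constant near $0$, vanishes near $b$, and satisfies $\vartheta(0)\leq-2\pi$. For $\zeta=z_0+Bx\in\Delta$ define
\begin{align*}
\Theta(\zeta)&=\vartheta(|x|), & W(\zeta)&=z_0+BO_{\vartheta(|x|)}x,\\
\Psi(\zeta)&=z_0+B\rho(|x|)\frac{x}{|x|}, & S_\tau(\zeta)&=I+\tau\chi(|x|)\,O_{\pi/2}\frac{xx^T}{|x|^2},
\end{align*}
extended by continuity at $x=0$. Outside $\Delta$ put $\Theta=0$, $W=\Psi=\mathrm{id}$ and $S_\tau=I$. All four maps are smooth, $W$ and $\Psi$ are diffeomorphisms of $\TT^2$ preserving $\Delta$, and $\det S_\tau=1$. Since $\ell\vartheta'(\ell)=\tau\chi(\rho(\ell))$, differentiation gives
\begin{equation}\label{eq:spiral}
DW(\zeta)=B\,O_{\Theta(\zeta)}\,S_\tau(\Psi(\zeta))\,B^{-1}.
\end{equation}

Take a positive integer $N$, put $\zeta=\Psi^{-1}(z)$, and define $X_v$ by
\begin{equation}\label{eq:fields}
\dot y=BS_\tau(z)^{-1}O_{-\theta}v,\qquad
\dot z=\tfrac1N D\Psi(\zeta)\dot y,\qquad \dot u=0,\qquad
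\dot\theta=\tfrac1N D\Theta(\zeta)\dot y.
\end{equation}
Thus $\dot\zeta=\dot y/N$. Consider the equivariant diffeomorphism
\[
H(y,z,u,\theta)=\big(y-N\zeta,\ W(\zeta),\ u,\ \theta-\Theta(\zeta)\big).
\]
Along $X_v$, its first, third and fourth components are constant. By \eqref{eq:spiral}, the second has derivative $N^{-1}BO_{-(\theta-\Theta(\zeta))}v$. So $H$ carries \eqref{eq:fields} to the linear action with $A'v=(0,Bv/N,0)$. In particular, \eqref{eq:fields} defines an action in $\mathcal C$.

The function $S_\tau-I$ is $\tau$ times a fixed smooth function. For fixed $\tau$, the components $\dot z$ and $\dot\theta$ tend to zero in $C^\infty$ as $N\to\infty$. Choosing first $\tau$ small and then $N$ large therefore makes \eqref{eq:fields} as close to $a_B$ as we wish.

Finally, keep $H$ fixed and perturb $A'$ slightly so that its range is dense in $\TT^{d-1}$. Conjugating back by $H$ gives a nearby action whose translation orbit closures are the level sets of $\theta-\Theta(\Psi^{-1}(z))$. On $\Delta$, the function $\Theta\circ\Psi^{-1}$ takes every value modulo $2\pi$. Hence every level set meets $U$.
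\end{proof}

\begin{thm}\label{thm:generic}
For $d\geq5$, the admissible actions form a dense $G_\delta$ subset of $\mathcal C$.
\end{thm}

\begin{proof}
For a nonempty open $U$, let $\mathcal U(U)\subset\mathcal C$ consist of the actions whose translation orbits all meet $U$. For such an action, finitely many translates of $U$ cover $E$. This persists under perturbation by compactness, so $\mathcal U(U)$ is open. Lemma~\ref{lem:twist}, applied to $H^{-1}U$, shows that every conjugate $Ha_BH^{-1}$ is in its closure, so it is dense. Intersect over a countable basis of sets $U$.
\end{proof}

\section{Theoretical Analysis}\label{sec:analysis}

We first show that the construction has the least possible dimension. We then measure the advantage of the RID, through the size of the search window and through the frequency of neighbors.

\subsection{A global orientation in dimension four}

We use the following published results.
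\begin{itemize}
\item \emph{Novikov's theorem} \cite[\S5]{Novikov}; see also \cite[Ch.~VIII]{HH}. For a smooth, transversely orientable, codimension one foliation without holonomy on a closed connected manifold, the universal cover is a product $\widetilde L\times\RR$, and the lifted leaves are the sets $\widetilde L\times\{t\}$.
\item \emph{H\"older's theorem} \cite[Ch.~VIII]{HH}. A group acting freely on $\RR$ by homeomorphisms is abelian. If all orbits are dense, the action is topologically conjugate to an action by translations.
\item \emph{Geometric rigidity} \cite[Theorem 3.1]{FJM}. There is an absolute constant $C$ such that, for every disc $Q\subset\RR^2$ and every $\Phi\in W^{1,2}(Q,\RR^2)$, some $O\in SO(2)$ satisfies
\begin{equation}\label{eq:FJM}
\int_Q|D\Phi-O|^2\leq C\int_Q\dist^2(D\Phi,SO(2)).
\end{equation}
\end{itemize}

\begin{thm}\label{thm:rigidity}
Let $SE(2)$ act smoothly and freely on a closed connected four-manifold $E$, with all $SE(2)$ orbits dense. Then there is a continuous $\omega:E\to\RR/2\pi\ZZ$ such that
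\[
\omega(T_ve)=\omega(e),\qquad \omega(O_\theta e)=\omega(e)+\theta.
\]
In particular, no translation orbit is dense.
\end{thm}

\begin{rmk}
The function $\omega$ is an orientation feature that takes the same value on all patches of one image. These patches therefore stay in a section of the bundle. To find $\omega$, we select at each scale a lattice direction along which the geometry almost repeats. If the same direction serves at the next scale, it is almost straight. If it must be changed, then all leaves look almost alike at that scale. The errors in both cases are summable.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
The $SE(2)$ orbits project to the leaves of a smooth foliation of the three-manifold $M$. By freeness, $x\mapsto\pi(T_xe)$ parametrizes a leaf bijectively. Two such parametrizations of a leaf differ by an orientation-preserving rigid motion. Thus the leaves are oriented Euclidean planes, with a metric that is smooth on $M$.

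Sending $e$ to the first coordinate vector of its parametrization at $x=0$ identifies $E$ with the unit tangent bundle of the foliation. Translations act by parallel transport, and $O_\theta$ turns the vector by $-\theta$. It suffices to find a continuous, nowhere zero tangent field that is parallel on each leaf. Then $\omega(e)$ is the angle from $e$ to this field. All constants below are independent of the variables $n,R,t,t',j,k$.

\medskip\noindent\emph{Step 1: coordinates on the universal cover.}
The leaves are simply connected, so there is no holonomy. Novikov's theorem, applied to a double cover if necessary, gives $\widetilde M\cong\RR^2\times\RR$. The deck group $\Gamma$ acts on the leaf space $\RR$. It acts freely because the leaves of $M$ are simply connected, and with dense orbits because they are dense. By H\"older's theorem, the leaf space has a continuous coordinate $t$ in which $\Gamma$ acts by translations. So $\Gamma$ is finitely generated and free abelian. As $M$ is a closed aspherical three-manifold, $\Gamma\cong\ZZ^3$, a conclusion due to Rosenberg \cite{Rosenberg}.

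Choose a basis $\gamma_0,\gamma_1,\gamma_2$, and scale $t$ so that these elements translate by $1,\alpha_1,\alpha_2$. The three numbers are rationally independent. Write $\alpha=(\alpha_1,\alpha_2)$ and $\gamma^j=\gamma_1^{j_1}\gamma_2^{j_2}$ for $j\in\ZZ^2$, and let $L_t$ be the leaf with coordinate $t$. The leaf space modulo $\gamma_0$ is a smooth circle. Hence there is an increasing homeomorphism $h$, with $h(t+1)=h(t)+1$, such that $h(t)$ is a \emph{smooth} coordinate on the leaf space.

Choose a point of $L_t$ and a unit tangent vector there, continuously in $t$ and equivariantly under $\gamma_0$. This identifies each $L_t$ isometrically with $\CC$, and $\widetilde M$ homeomorphically with $\CC\times\RR$, so that $\gamma_0(z,t)=(z,t+1)$. The isometry $\gamma^{-j}:L_{t+j\cdot\alpha}\to L_t$ has the form
\[
z\mapsto F_t(j)+\kappa_t(j)z,\qquad|\kappa_t(j)|=1.
\]
Both coefficients are continuous and $1$-periodic in $t$, and $F_t(0)=0$. Composition gives
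\begin{equation}\label{eq:cocycle}
F_t(j+k)=F_t(j)+\kappa_t(j)F_{t+j\cdot\alpha}(k).
\end{equation}
We also have
\begin{equation}\label{eq:qi}
|F_t(j)-F_t(k)|\leq C|j-k|,\qquad |F_t(j)|\geq C^{-1}|j|-C.
\end{equation}
The first bound follows from \eqref{eq:cocycle} by taking unit steps. For the second, take $t\in[0,1]$ and let $K=\{0\}\times[0,1]$. The point $(F_t(j),t)$ lies in $\gamma^{-j}\gamma_0^lK$ for some $l$, and $\gamma^{-j}\gamma_0^l$ has word length at least $|j|$. The bound follows from the \v Svarc--Milnor lemma, because distance within a leaf dominates distance in $\widetilde M$.

Since $M$ is compact, the $\Gamma$-translates of some cylinder $\{|z|\leq C_0\}$ cover $\widetilde M$. Thus the discs $\{|z-F_t(j)|\leq C_0\}$, $j\in\ZZ^2$, cover $L_t$.

\medskip\noindent\emph{Step 2: the strain between two leaves.}
Lift a smooth transverse line field from $M$. By compactness, $t$ changes by at least a fixed amount along every unit-length segment of an integral curve. So each integral curve meets each leaf exactly once. Sliding along these curves gives diffeomorphisms $\Phi_{t,t'}:L_t\to L_{t'}$, and this family is $\Gamma$-equivariant.

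Let $Z$ span the line field and satisfy $dh(Z)=1$. It is smooth and $\gamma_0$-invariant, and $\Phi_{t,t'}$ is its flow for time $h(t')-h(t)$. The cylinder $\{|z|\leq C_0\}$ is compact modulo $\gamma_0$. On it, for $|t'-t|\leq1$, this flow is therefore bounded, preserves leaf orientation, and changes the leaf metric by $O(|h(t')-h(t)|)$. Applying $\gamma^{-j}$, we obtain for $|z-F_t(j)|\leq C_0$
\begin{equation}\label{eq:strain}
|\Phi_{t,t'}(z)-F_{t'}(j)|\leq C,\qquad
\dist(D\Phi_{t,t'}(z),SO(2))\leq Cm_j,
\end{equation}
where $m_j=|h(t'+j\cdot\alpha)-h(t+j\cdot\alpha)|\leq1$. In particular, these maps are uniformly Lipschitz.

\medskip\noindent\emph{Step 3: comparison at large scales.}
Let $q_n$ be the least positive integer for which $q_n\alpha$ is within $2^{-n}$ of $\ZZ^2$ in the maximum norm. Dirichlet's theorem gives $q_n\leq4^n$. Let $\delta_n$ be $q_n\alpha$ minus the nearest integer vector, and put $\eta_n=|\delta_n|_\infty\in(0,2^{-n}]$. Let $\mathbf e$ be a coordinate vector with $|\mathbf e\cdot\delta_n|=\eta_n$.

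\emph{Claim.} Suppose that $R\geq16^n$, $v\in\ZZ^2$, and $t'+v\cdot\alpha-t$ is within $\eta_n$ of an integer. Then there is $\kappa$ with $|\kappa|=1$ such that
\begin{equation}\label{eq:compare}
|F_{t'}(v+j)-F_{t'}(v)-\kappa F_t(j)|\leq CR2^{-n/4}\qquad\text{for all }|j|\leq R.
\end{equation}

By \eqref{eq:cocycle} and periodicity, we may assume that $v=0$ and $|t'-t|\leq\eta_n$. Let $Q\subset L_t$ be a disc about $0$ of radius $C_1R$ containing all $F_t(j)$ with $|j|\leq R$. By \eqref{eq:qi}, it is covered by the discs of Step 1 with $|j|_\infty\leq C_2R$.

Split this square of indices into $O(Rq_n)$ arithmetic progressions with step $q_n\mathbf e$, each having $O(R/q_n)$ terms. Along one progression, the intervals with endpoints $t+j\cdot\alpha$ and $t'+j\cdot\alpha$ have length at most $\eta_n$, and modulo integers they advance by a fixed step $\pm\eta_n$. After integer shifts, they have disjoint interiors and lie in an interval of length $O(R\eta_n/q_n)$. Since $h$ is increasing and $h(t+1)=h(t)+1$, the corresponding $m_j$ sum to at most $1+O(R\eta_n/q_n)$. Hence \eqref{eq:strain} gives
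\[
\int_Q\dist^2(D\Phi_{t,t'},SO(2))\leq C\sum_{|j|_\infty\leq C_2R}m_j\leq C(Rq_n+R^2\eta_n)\leq CR^22^{-n}.
\]
By \eqref{eq:FJM} and the Poincar\'e inequality, there are $|\kappa|=1$ and $b\in\CC$ such that $g(z)=\Phi_{t,t'}(z)-\kappa z-b$ satisfies $\int_Q|g|^2\leq CR^42^{-n}$. Put $G=\sup_Q|g|$. As $g$ is uniformly Lipschitz, $\int_Q|g|^2\geq cG^2\min(G,R)^2$. It follows that $G\leq CR2^{-n/4}$. Evaluate $g$ at $F_t(j)$ and at $0$, subtract, and use the first bound in \eqref{eq:strain}. This proves the claim.

\medskip\noindent\emph{Step 4: convergence of directions.}
Let $\xi_n=O_{\pi/2}\delta_n/|\delta_n|$, and choose $v_n\in q_n\ZZ^2$ with $|v_n-16^n\xi_n|_\infty\leq q_n/2$. Modulo integers,
\[
v_n\cdot\alpha\equiv\frac{v_n\cdot\delta_n}{q_n}=\frac{(v_n-16^n\xi_n)\cdot\delta_n}{q_n},
\]
and the last number has absolute value at most $\eta_n$. From now on $n$ is large, so $|F_t(v_n)|\asymp16^n$ by \eqref{eq:qi}. The continuous periodic functions
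\[
w_n(t)=F_t(v_n)/F_0(v_n)
\]
have modulus bounded above and away from zero. We show that
\begin{equation}\label{eq:cauchy}
\sup_t|w_{n+1}(t)-w_n(t)|\leq C2^{-n/8}.
\end{equation}

Suppose first that $q_{n+1}=q_n$. Apply the claim with $t'=t$, $v=v_n$ and $R=2^{n/8}16^n$. The error in \eqref{eq:compare} is $O(16^n2^{-n/8})$. For an index with $R/2\leq|j|\leq R$, \eqref{eq:compare} and \eqref{eq:qi} give $|(1-\kappa)F_t(j)|\leq C16^n$, so $|1-\kappa|\leq C2^{-n/8}$. Now use \eqref{eq:compare} for $j=v_n,2v_n,\dots,15v_n$ and sum, to get
\[
F_t(16v_n)=16F_t(v_n)+O(16^n2^{-n/8}).
\]
Here $\xi_{n+1}=\xi_n$, so $v_{n+1}-16v_n=O(4^n)$, and the left side may be replaced by $F_t(v_{n+1})$. Dividing by the same relation at $t=0$ gives \eqref{eq:cauchy}.

Suppose next that $q_{n+1}\neq q_n$. By the definition of these integers, $\eta_n>2^{-n-1}$. For every $t$ there is thus an integer $0\leq k\leq2^{n+1}$ such that $v=kq_n\mathbf e$ puts $t+v\cdot\alpha$ within $\eta_n$ of an integer. Note that $|v|\leq2\cdot8^n$. Apply the claim to the pair $(0,t)$ with $R=32\cdot16^n$. Together with \eqref{eq:qi}, it gives
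\[
F_t(j)=\kappa F_0(j)+O(16^n2^{-n/4})\qquad\text{for }j=v_n\text{ and }j=v_{n+1}.
\]
Both $w_n(t)$ and $w_{n+1}(t)$ are within $C2^{-n/4}$ of $\kappa$, so \eqref{eq:cauchy} holds again.

Therefore $w_n$ converges uniformly to a continuous, $1$-periodic, nowhere zero function $w$. Put $k=v_n$ in \eqref{eq:cocycle}, divide by $F_0(v_n)$, and let $n\to\infty$ with $j$ fixed. By \eqref{eq:qi},
\[
w(t)=\kappa_t(j)\,w(t+j\cdot\alpha).
\]
So the field equal to the constant vector $w(t)$ on $L_t$ is $\Gamma$-invariant. It descends to the required field on $M$.
\end{proof}

\begin{thm}\label{thm:main}
For every patch radius $r>0$, a repetitive bundle image of dimension $d$ exists if and only if $d\geq5$.
\end{thm}

\begin{proof}
For $d\geq5$, combine Theorem~\ref{thm:generic} with Proposition~\ref{prop:dictionary}(c). Conversely, by Proposition~\ref{prop:dictionary}(a,b), a repetitive bundle image gives a free admissible action, so $d\geq3$. If $d=3$, all $SE(2)$ orbits are open, and the connected compact manifold $E$ is diffeomorphic to the noncompact group $SE(2)$. This is impossible. Theorem~\ref{thm:rigidity} excludes $d=4$.
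\end{proof}

\subsection{The size of the search window}

\begin{thm}\label{thm:window}
\begin{enumerate}
\item[(a)] For every bundle image there is $c>0$ such that $R_{\RID}(\epsilon)\geq c/\epsilon$ for all sufficiently small $\epsilon$.
\item[(b)] For every function $\Omega:\mathbb N\to(0,\infty)$, there is a repetitive bundle image of dimension five such that, for infinitely many integers $L$,
\[
R_{\RID}(1/L)\leq L\log L\qquad\text{and}\qquad\Omega(L)\leq R_{L^2}(1/L)<\infty.
\]
\end{enumerate}
\end{thm}

\begin{rmk}
The exponent in (a) is therefore optimal. Part (b) shows that the advantage of the RID in search radius has no bound in terms of the dimension and the accuracy, although only one dimension is removed. These radii concern finding every patch in every window. They do not measure how soon one patch recurs near its own position.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
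(a) If the image is not repetitive, then $R_{\RID}(\epsilon)=\infty$ for small $\epsilon$. Otherwise $\dim M\geq4$ by Theorem~\ref{thm:main}. For $R>R_{\RID}(\epsilon)$, the patches $p_v$ with $|v|\leq R$ are $\epsilon$-dense in $M$. The map $v\mapsto p_v$ is Lipschitz, as its generating fields on $E$ are bounded. So $M$ is covered by $C(1+R/\epsilon)^2$ balls of radius $2\epsilon$. Comparing volumes gives $(1+R/\epsilon)^2\geq c\epsilon^{-4}$, and (a) follows.

(b) Take $d=5$ in Section~\ref{sec:construction}, and use the flat distances on $E$ and $M=\TT^4$. Let $\mathcal W_n\subset\mathcal C$ consist of the actions for which some integer $L\geq n$ has both of these properties:
\begin{enumerate}
\item[(i)] for all $e,e'$ there is $|v|\leq L\log L$ with $\dist(\pi T_ve,\pi e')<1/(nL)$;
\item[(ii)] there are $e,e'$ with $\dist(T_ve,e')>n/L$ for all $|v|\leq\Omega(L)$.
\end{enumerate}
By compactness $\mathcal W_n$ is open. To see that it is dense, fix a conjugate $Ha_BH^{-1}$. Let $b_N$ be the linear action with $Av=(Bv,Bv/N)$, so that $b_N\to a_B$. Starting from $(y,z,\theta)$, choose $v$ with
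\[
BO_{-\theta}v=y'-y+k,\qquad k\in\{0,\dots,N-1\}^2,
\]
where $y,y'$ are represented in $[0,1)^2$. We reach any given $y'$ exactly, and a suitable $k$ brings us within $\sqrt2/N$ of any given $z'$. Moreover $|v|\leq C_BN$.

The map induced by $H$ on $M$ is Lipschitz. So if $N=KL$, with a large integer $K$ depending only on $H$ and $n$, then $Hb_NH^{-1}$ satisfies (i) for all large $L$. Its translations preserve the disjoint compact sets $H(\{\theta=0\})$ and $H(\{\theta=\pi\})$, which do not depend on $L$. This gives (ii) for all large $L$. Letting $L\to\infty$ proves density.

By Baire's theorem and Theorem~\ref{thm:generic}, some admissible action belongs to every $\mathcal W_n$. Take the image given by Proposition~\ref{prop:dictionary}(c), and let $n$ exceed the bi-Lipschitz constant of $P$. Then (i) gives $R_{\RID}(1/L)\leq L\log L$. The pairs satisfying (ii) form an open set, so one of them has both points in the dense orbit of $e_0$. This gives $R_{L^2}(1/L)\geq\Omega(L)$. Since $L\geq n$, infinitely many $L$ occur.
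\end{proof}

\subsection{The frequency of neighbors}

Removing one dimension suggests a gain of order $1/\epsilon$ in the number of $\epsilon$-neighbors. A classical action realizes this gain at every small scale, one dimension above the minimum.

\begin{prop}\label{prop:six}
There is a repetitive bundle image of dimension six with the following property. For every patch $p$ and all small $\epsilon$, consider the proportion of positions $|x|\leq R$ for which $p_x$ is within $\epsilon$ of $p$. Its lower and upper limits as $R\to\infty$ are of order $\epsilon^6$ for the $L^2$ distance and of order $\epsilon^5$ for the RID.
\end{prop}

\begin{proof}
Let $E=PSL_2(\CC)/\Lambda$, with $\Lambda$ a torsion-free cocompact lattice. This is the oriented frame bundle of a closed hyperbolic three-manifold. Let $SE(2)$ act on the left by
\[
T_v=\begin{pmatrix}1&v\\0&1\end{pmatrix}\quad(v\in\CC),\qquad
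O_\theta=\begin{pmatrix}e^{i\theta/2}&0\\0&e^{-i\theta/2}\end{pmatrix}.
\]
Rotations act freely, because $\Lambda$ is discrete and torsion-free. By Veech's theorem \cite{Veech}, Haar measure is the only probability measure invariant under all $T_v$. It has full support, so the action is admissible, and Proposition~\ref{prop:dictionary}(c) provides an image. By uniqueness, the averages over expanding discs converge weakly to Haar measure. The lower and upper limits thus lie between the volumes of the open and closed $\epsilon$-neighborhoods of $p$. These are of order $\epsilon^6$ in $E$ and $\epsilon^5$ in $M$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

The principal bundle model behind the VNLEM can hold exactly for a single smooth image. For repetitive images, the least dimension is five and the least base dimension is four. Several questions remain.

First, the lower bound on the dimension uses repetitivity. We do not exclude bundle images of lower dimension for which no finite search radius suffices at small scales.

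Second, we make no claim about neighbor frequencies in the five-dimensional examples. Among repetitive bundle images whose patches equidistribute with a smooth positive density, the least dimension is five or six, and we do not know which.

Third, our results concern clean images on the whole plane and exact manifolds. They do not give denoising error bounds. A finite image may also be well approximated by a smaller bundle at a fixed accuracy, and a quantitative form of Theorem~\ref{thm:rigidity} would be needed to say when that approximation must fail.

\appendix

\section{Why do bundle images correspond to actions?}\label{sec:appendix}

We prove Proposition~\ref{prop:dictionary}. Part (c) adapts the delay embedding argument of \cite{Takens,SYC} to observables that must be constant on the fibers.

\begin{proof}[Proof of (a)]
Since $P$ is an embedding, a smooth map into $L^2(\DD)$ with values in $\mathcal X$ is smooth as a map into $E$. This applies to $x\mapsto p_x$ and to the rotation action. The identity $\partial_{x_i}p_x=\partial_{s_i}p_x$ shows that $\partial_{s_i}P(e)$ lies in the range of $dP_e$ for a dense set of $e$, and hence for all $e$. So there are smooth vector fields $X_1,X_2$ on $E$ with $dP(X_i)=\partial_{s_i}P$.

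The map $x\mapsto p_x$ carries the coordinate fields to $X_1,X_2$. Their bracket therefore vanishes on a dense set, and hence everywhere. They generate an action of $\RR^2$ with $T_vp_x=p_{x+v}$. The chain rule gives $O.(\partial_vp)=\partial_{Ov}(O.p)$, so $OT_v=T_{Ov}O$.

Let $R>R_{\RID}(\epsilon)$. By density and compactness, for all $e,e'\in E$ there is $|v|\leq R$ with $d_{\RID}(T_ve,e')\leq\epsilon$. Hence each translation orbit closure projects onto $M$. Take a minimal nonempty closed translation-invariant set $Y\subset E$. Its rotated copies are also minimal, and they cover $E$. One of them contains $p_0$, whose orbit is dense. That copy equals $E$, so every translation orbit is dense.
\end{proof}

\begin{proof}[Proof of (b)]
A translation that fixes a point fixes its dense translation orbit, and so acts trivially. The translations acting trivially form a rotation-invariant subgroup of $\RR^2$, which must be $\{0\}$ or $\RR^2$. In the latter case $E$ is a point, contrary to the freeness of $SO(2)$. Every element of $SE(2)$ that is not a translation is conjugate to a nontrivial rotation, and so has no fixed point.
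\end{proof}

\begin{proof}[Proof of (c)]
For a smooth $f:M\to\RR$, put $P(e)(s)=f(\pi T_se)$. Then $P(Oe)=O.P(e)$. We choose $f$ so that $P$ is an injective immersion.

Let $d=\dim E$ and fix $N=4d+3$ distinct points $s_i\in\DD$. Embed $M$ in a Euclidean space, and let $\mathcal F$ be the finite-dimensional space of polynomials of degree at most $4N$. Values and differentials at any $2N$ distinct points can be prescribed by an element of $\mathcal F$. Consider the two families of linear functionals on $\mathcal F$
\[
\big(f(\pi T_{s_i}e)-f(\pi T_{s_i}e')\big)_{i\leq N}\quad(e\neq e'),
\qquad
\big(d(f\circ\pi\circ T_{s_i})\xi\big)_{i\leq N}\quad(0\neq\xi\in TE).
\]
We check that each has rank at least $2d+1$.

If $e,e'$ lie in different $SE(2)$ orbits, the $2N$ evaluation points are distinct by (b), and the rank is $N$. Otherwise $e'=OT_we$, and $\pi T_se'=\pi T_{\sigma(s)}e$ with $\sigma(s)=O^{-1}s+w$. The map $s\mapsto\pi T_se$ is injective, and $\sigma$ has at most one fixed point. The $N$ edges $s_i\to\sigma(s_i)$ form disjoint paths and cycles, with at most one loop. A path with $\ell$ edges contributes $\ell$ to the rank, and a cycle with $\ell\geq2$ edges contributes $\ell-1\geq\ell/2$. So the rank is at least $(N-1)/2=2d+1$.

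In the second family, $d(\pi\circ T_{s_i})\xi=0$ means that $\xi$ is tangent to the orbit of the circle $T_{-s_i}SO(2)T_{s_i}$. These circles have distinct Lie algebras and the action is free, so this occurs for at most one $i$. The evaluation points are distinct, so the rank is at least $N-1$.

Each family is parametrized by a $2d$-manifold. Cover it by finitely many open sets, on each of which a fixed choice of $2d+1$ functionals is independent. Over such a set, the pairs (parameter, $f$) annihilated by these functionals form a manifold of dimension $\dim\mathcal F-1$. Its projection to $\mathcal F$ has measure zero. Thus $P$ is an injective immersion for almost every $f$.

For such an $f$, put $\iota(x)=f(\pi T_xe_0)$. Then $p_x=P(T_xe_0)$ and $\mathcal X=P(E)$, so $\iota$ is a bundle image. Finally, cover $E$ by finitely many nonempty open sets of $L^2$ diameter at most $\epsilon$. Since all translation orbits are dense, finitely many translates of each of these sets cover $E$. Hence $R_{\RID}(\epsilon)\leq R_{L^2}(\epsilon)<\infty$.
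\end{proof}

\end{document}
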